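# Algebraic Complexity of Exact Linear Minimization and Projection on the Nuclear Norm-Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the nuclear norm-ball, a linear minimization needs one pair of singular vectors, whereas a projection is computed from a full singular value decomposition. We show that, for exact solutions, the two tasks have the same complexity exponent. Our model is the real computation tree in which extracting a real root of a polynomial of any degree costs one operation. For $m\geq n$, an exact linear minimization over $m\times n$ matrices costs at least a constant times the border rank of the product of an $n\times m$ by an $m\times n$ matrix. For $m=\lceil n^\kappa\rceil$, both tasks therefore have complexity $n^{\omega(\kappa)+o(1)}$, where $\omega(\kappa)$ is the exponent of that product. The worst-case lower bound also holds for finding a descent direction, and for additive errors below an unquantified threshold depending on $m$ and $n$. It extends to both exact tasks on every unitarily invariant norm-ball other than a Frobenius ball.

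## 1 Introduction

Given $Y\in\mathbb R^{m\times n}$ with $m\geq n$, we compare the problems
$$\min_{X\in\mathcal C}\,\langle X,Y\rangle\qquad\text{and}\qquad\min_{X\in\mathcal C}\|X-Y\|_{\mathrm F},\tag{1}$$
where $\mathcal C$ is the unit ball of the nuclear norm. The Frank-Wolfe algorithm solves the first at each iteration, and projected gradient methods solve the second. In their review of the two tasks, Combettes and Pokutta [10] report $\mathcal O(\nu\ln(m+n)\sqrt{\sigma_1/\epsilon})$ operations for the first, where $\nu$ is the number of nonzero entries of $Y$ and $\sigma_1$ is its top singular value. They report $\mathcal O(mn^2)$ for the second.

These upper bounds concern different accuracies: the first allows an error $\epsilon$, and the second treats the singular value decomposition (SVD) as exact. It is thus unclear whether the gain comes from computing one singular pair instead of $n$, or from approximation. One projection gives an accurate linear minimization [19, 11]. We ask whether an exact linear minimization can be substantially cheaper than a projection.

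**Contributions.** On dense matrices, and in the model of Section 2.2, it cannot. We prove that computing one singular value exactly is as hard as matrix multiplication, even when polynomial roots have unit cost. This gives a lower bound for linear minimization on the nuclear norm-ball. A projection algorithm matches it up to a factor $n^{o(1)}$ when $m=\lceil n^\kappa\rceil$, for any fixed $\kappa\geq1$. We then show that Frobenius balls are the only unitarily invariant norm-balls on which either exact task escapes this lower bound.

**Remark 1.1.** The equality of the two exponents is unconditional. Whether their common value exceeds $\kappa+1$, the exponent of the input size, is an open question about matrix multiplication. Our results do not affect the advantage of the Lanczos algorithm at moderate accuracy; see Remark 3.3.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $[n]=\{1,\dots,n\}$ and denote the singular values of $Y$ by $\sigma_1(Y)\geq\dots\geq\sigma_n(Y)$. The tensor $\langle a,b,c\rangle$ represents the product of an $a\times b$ by a $b\times c$ matrix. Its border rank $\underline R\langle a,b,c\rangle$ is the least $r$ such that it lies in the Zariski closure of the complex tensors of rank at most $r$. We set
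$$\underline R(m,n)=\underline R\langle n,m,n\rangle\leq mn^2.$$
By block decomposition, dividing the three dimensions by bounded factors changes the border rank by a bounded factor.

For $m=\lceil n^\kappa\rceil$, we have $\underline R(m,n)=n^{\omega(\kappa)+o(1)}$. The real product, with its dimensions in any order, can be computed in $n^{\omega(\kappa)+o(1)}$ operations [5, 8, 14]. As usual, $\omega=\omega(1)$. A recent preprint gives $\omega\leq9/4$ [16], which we do not use.

### 2.2 The model of computation

An *algorithm* is a finite tree, which may depend arbitrarily on $m$ and $n$. Each node performs one of the following operations:

- producing a real constant, or applying $+,-,\times,\div$ to two earlier values;
- branching on the sign of an earlier value;
- returning the $k$-th smallest real root, with multiplicity, of $\sum_{i=0}^dc_i\zeta^i$. Here $c_0,\dots,c_d$ are the values of distinct earlier nodes or inputs, and $d,k$ are attached to the node.

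A division by zero, a missing root, or $c_d=0$ gives the value $0$. The *cost* is the depth of the tree. Each output entry is written by its own node, so solving either problem in (1) costs at least $mn$. Root nodes are what makes an exact SVD possible.

All computed values are semialgebraic functions of the input. Hence, every nonempty open set of inputs contains a ball on which the algorithm follows a single path and all values are Nash functions, i.e., analytic and algebraic [6].

### 2.3 Programs and Taylor expansions

Let $Y$ be a matrix of indeterminates, $\epsilon$ one more indeterminate, and $\mathbb F$ the algebraic closure of $\mathbb C(Y,\epsilon)$. Elements algebraic over $\mathbb C(\epsilon)$ are called *constants*.

A *program* is a finite sequence in $\mathbb F$ starting with the entries of $Y$. Each further element is one of the following:

- a constant;
- a sum, difference, or product of two earlier elements;
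- a root of a nonzero polynomial whose coefficients are constant multiples of earlier elements. Quotients are a special case.

Its *length* is the number of products and roots. On a ball as above, an algorithm of cost $T$ defines a program of length at most $T$.

Let $\tau\colon\mathbb F\to\mathbb F[[\xi]]$ be the Taylor expansion in $Y$. It is the unique ring homomorphism that fixes the constants, sends $Y$ to $Y+\xi$, and gives $\tau(z)$ the constant term $z$. We denote the linear part of $\tau(z)$ by $z^{(1)}$. The next lemma adapts the arguments of Strassen [18] and Baur and Strassen [4] to roots.

**Lemma 2.1.** *For every program of length $T$, there is an ideal $\mathcal I\subset\mathbb F[[\xi]]$, generated by at most $2T$ products of two linear forms, such that $\tau(z)\equiv z+z^{(1)}\pmod{\mathcal I}$ for every element $z$ of the program.*

*Proof.* We proceed along the program. Sums and differences need no new generator, and a product $uv$ needs $u^{(1)}v^{(1)}$.

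Let $z$ be a root of $P=\sum_kc_k\zeta^k$. Replacing $P$ by a derivative, we may assume that $z$ is simple. Add the generators $(z^{(1)})^2$ and $z^{(1)}\sum_kkc_k^{(1)}z^{k-1}$, and let $P^\tau=\sum_k\tau(c_k)\zeta^k$. Modulo $\mathcal I$,
$$P^\tau(z+z^{(1)})\equiv P(z)+\Big(\sum_kc_k^{(1)}z^k+P'(z)z^{(1)}\Big).$$
These two terms are the constant and linear parts of $P^\tau(\tau(z))=0$, so they vanish. Finally, $P^\tau(\tau(z))-P^\tau(z+z^{(1)})$ is the product of $\tau(z)-z-z^{(1)}$ and a series with constant term $P'(z)\neq0$, which is a unit. ∎

### 2.4 Earlier lower bounds

Lower bounds for top singular vectors are known when $Y$ is accessed through matrix-vector products [7, 3]. They do not apply to algorithms that read the entries. Musco et al. [15] reduce triangle detection to spectral sums, including the Schatten $p$-norms for finite $p\neq2$, but not to the top singular value. Bürgisser, Karpinski, and Lickteig [9] show that several other problems of linear algebra are as hard as matrix multiplication.

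The closest work is that of Andrews and Forbes [2, Prop. 3.5], who degenerate any polynomial in a determinantal ideal to a product of leading minors. Andrews [1] deduces a lower bound in terms of the border rank of square matrix multiplication. Lemmas A.1 and A.3 below adapt these two ideas.

Their results concern polynomials and do not cover singular values. Eliminating the roots from a computation may increase its size exponentially. Moreover, a singular value degenerates to a single *ratio* of consecutive minors, which is not enough to recover a large matrix product. The main new step is Lemma A.2, which shows that a program cannot reach the last ratio without involving all the others.

## 3 Linear minimizations versus matrix multiplications

Table 1 collects the results. All constants in $\Omega(\cdot)$ are absolute. In the proofs of Theorems 3.2 and 3.4 we assume $n\geq12$, since otherwise the trivial bound $mn$ suffices.

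**Table 1.** Worst-case costs in the model of Section 2.2. The upper bounds involving $\kappa$ are for $m=\lceil n^\kappa\rceil$, and $T_0$ is the cost of the same task on vectors of singular values.

| Set | Task | Lower bound | Upper bound |
|---|---|---|---|
| Nuclear norm-ball | Exact linear minimization | $\Omega(\underline R(m,n))$ | $n^{\omega(\kappa)+o(1)}$ |
| Nuclear norm-ball | Descent direction, or error $\epsilon_0(m,n)$ | $\Omega(\underline R(m,n))$ | $n^{\omega(\kappa)+o(1)}$ |
| Nuclear norm-ball | Exact projection | $\Omega(\underline R(m,n))$ | $n^{\omega(\kappa)+o(1)}$ |
| Other non-Frobenius unitarily invariant norm-balls | Either exact task | $\Omega(\underline R(m,n))$ | $n^{\omega(\kappa)+o(1)}+T_0$ |
| Frobenius ball | Either exact task | $mn$ | $\mathcal O(mn)$ |

### 3.1 One singular value

**Theorem 3.1.** *Let $m\geq n\geq2$ and $1\leq s\leq n/2$. Suppose that one of the following holds.*

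*(a) An algorithm of cost at most $T$ returns $\sigma_i(Y)^2$, for some fixed $i$, on a nonempty open set of inputs.*

*(b) An algorithm of cost at most $T$ returns $w$ with $0<w\leq\sigma_1(Y)-1$ whenever $1<\sigma_1(Y)\leq2$.*

*(c) For every $\epsilon>0$, some algorithm of cost at most $T$ returns $w$ with $|w-\sigma_1(Y)|\leq\epsilon$ whenever $\sigma_1(Y)\leq2$.*

*Then*
$$\underline R\langle s,m-2s,s\rangle\leq8T+12n.\tag{2}$$

The proof is in Appendix A. For $n\geq3$, taking $s=\lfloor n/3\rfloor$ gives $\underline R(m,n)=\mathcal O(T+n)$.

### 3.2 The nuclear norm-ball

**Theorem 3.2.** *Let $\mathcal C$ be the nuclear norm-ball in $\mathbb R^{m\times n}$. There exists $\epsilon_0=\epsilon_0(m,n)>0$ such that each of the following tasks costs $\Omega(\underline R(m,n))$.*

*(i) Return an exact minimizer of $\langle\cdot,Y\rangle$ over $\mathcal C$, for all $Y$ in some set of positive measure.*

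*(ii) Given any $Y$ and any $X_0\in\mathcal C$ that is not a minimizer, return $X\in\mathcal C$ with $\langle X,Y\rangle<\langle X_0,Y\rangle$.*

*(iii) Given any $Y$ with $\sigma_1(Y)\leq2$, return $X\in\mathcal C$ with $\langle X,Y\rangle\leq\min_{\mathcal C}\langle\cdot,Y\rangle+\epsilon_0$.*

*Proof.* The minimum equals $-\sigma_1(Y)$. An algorithm of cost $T\geq mn$ can be extended to compute $\langle X,Y\rangle$ at total cost $\mathcal O(T)$.

(i) The set of inputs on which the algorithm is correct is semialgebraic, so it has nonempty interior. There, $\langle X,Y\rangle^2=\sigma_1(Y)^2$, and Theorem 3.1(a) applies.

(ii) Take $Y=\operatorname{diag}(1,Y')$ and $X_0=-e_1e_1^\top$, where $Y'$ has size $(m-1)\times(n-1)$. If $\sigma_1(Y')>1$, then $X_0$ is not a minimizer, and $w=-\langle X,Y\rangle-1$ satisfies $0<w\leq\sigma_1(Y')-1$. Apply Theorem 3.1(b).

(iii) Let $c>0$ be a small absolute constant. If every error $\epsilon>0$ could be achieved at cost at most $c\,\underline R(m,n)$, then $w=-\langle X,Y\rangle$ would contradict Theorem 3.1(c). ∎

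Part (i) covers randomized algorithms that succeed with positive probability on a Gaussian matrix, since one can fix the random choices. Part (ii) covers deterministic oracles that achieve a positive fraction of the Frank-Wolfe gap, such as the multiplicative-error oracles of [12], however small that fraction is. Part (iii) shows that the dependence on $\epsilon$ in the Lanczos bound cannot be removed without paying for a matrix multiplication.

**Remark 3.3.** We do not estimate $\epsilon_0$, and some threshold is unavoidable in this model. A tree can locate each entry of $Y$ by bisection and output a stored minimizer, which achieves the error $\epsilon$ at cost $\mathcal O(mn\ln(mn/\epsilon))$. In particular, we claim nothing for $\epsilon=1/\operatorname{poly}(m)$.

### 3.3 The unitarily invariant norm-balls

The unit ball of a unitarily invariant norm has the form $\mathcal C=\{X\mid\sigma(X)\in\mathcal C_0\}$. Here $\mathcal C_0\subset\mathbb R^n$ is a convex body invariant under permutations and sign changes. Let $\varphi$ be its support function and let $Y=U\operatorname{diag}(\sigma)V^\top$ be an SVD. We use two standard facts [13].

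- If $x$ solves either task on $\mathcal C_0$ with input $\sigma$, then $U\operatorname{diag}(x)V^\top$ solves it on $\mathcal C$ with input $Y$.
- If $\varphi$ is differentiable at $\sigma$, then the linear minimizer over $\mathcal C$ is unique, and $x=-\nabla\varphi(\sigma)$.

**Theorem 3.4.** *Let $\mathcal C\subset\mathbb R^{m\times n}$ be the unit ball of a unitarily invariant norm that is not proportional to $\|\cdot\|_{\mathrm F}$. Every algorithm that solves one of the problems in (1) exactly, for all $Y$, costs $\Omega(\underline R(m,n))$.*

*Proof.* If $\nabla\varphi(\sigma)$ were parallel to $\sigma$ almost everywhere, then $\varphi/\|\cdot\|_2$ would have zero gradient almost everywhere, and $\mathcal C$ would be a Frobenius ball. So, for $\sigma$ in a set of positive measure, $x=\nabla\varphi(\sigma)$ exists and is not parallel to $\sigma$.

If the algorithm solves linear minimizations, then $\varphi$ is semialgebraic and this set has interior points. If it solves projections, then $\operatorname{proj}(x+\sigma,\mathcal C_0)=x$ is not parallel to $x+\sigma$, and this persists nearby by continuity.

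In both cases, by symmetry, there is a nonempty open set $\mathcal U\subset\{\sigma_1>\dots>\sigma_n>0\}$ such that the output is
$$X(Y)=U\operatorname{diag}(\gamma(\sigma))V^\top\qquad\text{for }\sigma(Y)\in\mathcal U,$$
where $\gamma$ is semialgebraic and the ratios $g_i=\gamma_i/\sigma_i$ are not all equal. Shrink $\mathcal U$ so that $\gamma$ is Nash and each equality $g_i=g_j$ holds everywhere or nowhere. This partitions $[n]$ into at least two classes. Let $T\geq mn$ be the cost.

*Case 1: some class has more than $n/2$ elements.* Let $S$ consist of this class and one further index $i_0$. Put $n'=|S|$ and $m'=m-n+n'\geq m/2$. Run the algorithm on $\operatorname{diag}(Y',D)$, where $D$ is a fixed diagonal matrix carrying the singular values indexed outside $S$, and $Y'$ ranges over an open subset of $\mathbb R^{m'\times n'}$. The first block of the output is
$$X'=gY'+(g_{i_0}-g)\sigma_{i_0}uv^\top,$$
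where $g$ is the common ratio of the class and $(u,v)$ is the singular pair of $Y'$ for $\sigma_{i_0}$.

The matrix $E=X'-gY'$ has rank one, so $g$ is a root of the leading $2\times2$ minor of $X'-\zeta Y'$. On a smaller open set, this polynomial has degree two and a single root node returns $g$. Then $\sigma_{i_0}^2=\langle E,Y'\rangle^2/\|E\|_{\mathrm F}^2$ is obtained at total cost $\mathcal O(T)$, and Theorem 3.1(a) applies.

*Case 2: every class has at most $n/2$ elements.* We can group the classes into two parts, each with at least $s=\lceil n/4\rceil$ elements. Choose a set $S_1$ of $s$ indices in the first part and a set $S_2$ of $s$ indices in the second.

Apply Lemma 2.1 on a ball where the computed values and the SVD factors are Nash. The matrix $X^\top Y$ is symmetric, hence so is $\tau(X)^\top(Y+\xi)$. Its quadratic part shows that the entries of
$$X^{(1)}(\xi)^\top\xi-\xi^\top X^{(1)}(\xi)\tag{3}$$
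are linear combinations of $2T$ fixed products of two linear forms.

Since $X(QY)=QX(Y)$ for orthogonal $Q$, we have $X^{(1)}(AY)=AX$ for skew-symmetric $A$. Complete $U$ to an orthogonal matrix $\bar U$ and substitute $\xi=\bar UA\bar U^\top Y$. We take for $A$ the skew-symmetric matrix whose entries $A_{ki}=-A_{ik}$, for $k\notin S_1\cup S_2$ and $i\in S_1\cup S_2$, are new variables, and whose other entries vanish. After conjugation by $V$, the entry $(i,j)\in S_1\times S_2$ of (3) is
$$\sigma_i\sigma_j(g_i-g_j)\sum_{k\in[m]\setminus(S_1\cup S_2)}A_{ki}A_{kj}.$$
The prefactor is nonzero. Taking bilinear parts shows that $\langle s,m-2s,s\rangle$ has rank at most $4T$ over $\mathbb F$. Polynomial equations for complex tensors of bounded rank remain valid over extension fields, so $\underline R\langle s,m-2s,s\rangle\leq4T$. ∎

### 3.4 The matching upper bound

The following is a direct use of known matrix algorithms.

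**Theorem 3.5.** *Fix $\kappa\geq1$ and let $m=\lceil n^\kappa\rceil$. If one of the two tasks can be solved exactly on $\mathcal C_0$ at cost $T_0$, then it can be solved exactly on $\mathcal C$ at cost $n^{\omega(\kappa)+o(1)}+T_0$.*

*Proof.* Compute $M=Y^\top Y$. Storjohann's deterministic algorithm [17] gives its Frobenius normal form and a similarity transformation in $n^{\omega+o(1)}$ operations. We then obtain the characteristic polynomial of $M$, and the vector $\sigma$ using $2n$ root nodes.

Solve the task on $\mathcal C_0$. Average the entries of the solution over equal singular values, and set them to zero where $\sigma_i=0$. By convexity and symmetry, the result $x$ is still a solution.

Interpolate a polynomial $p$ of degree less than $n$ with $p(\sigma_i^2)=x_i/\sigma_i$ whenever $\sigma_i>0$. Then $U\operatorname{diag}(x)V^\top=Yp(M)$. On a companion block of size $k$, evaluating $p$ takes $\mathcal O(nk)$ operations, since the columns are successive remainders of $\zeta^ip(\zeta)$. Undoing the similarity and multiplying by $Y$ completes the computation. ∎

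For the nuclear norm, $\mathcal C_0$ is the $\ell_1$-ball and $T_0=\mathcal O(n\ln n)$ for both tasks. Theorems 3.2, 3.4, and 3.5 give the announced equality.

**Corollary 3.6.** *Fix $\kappa\geq1$ and let $m=\lceil n^\kappa\rceil$. In the model of Section 2.2, exact linear minimization and exact projection on the nuclear norm-ball both have worst-case complexity $n^{\omega(\kappa)+o(1)}$.*

## Appendix A. Proof of Theorem 3.1

We move $Y$ towards a matrix with orthonormal columns, so that the eigenvalues of $I-Y^\top Y$ tend to zero at $n$ different speeds. Every computed value then becomes, to first order, a monomial in $n$ pivots. We show that all pivots must occur, and we recover a matrix product from them.

### A.1 The degeneration

Let $x=(B,W)$ consist of matrices of indeterminates of sizes $n\times n$ and $(m-n)\times n$, and put
$$Z=B+B^\top-W^\top W.$$
Let $\Delta_i$ be the $i$-th leading principal minor of $Z$, with $\Delta_0=1$. The *pivots* are $d_i=\Delta_i/\Delta_{i-1}$.

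Let $\mathbb K$ be the field of Puiseux series in $t$ over the algebraic closure of $\mathbb C(x)$. It is algebraically closed. We write $\operatorname{val}z$ and $\operatorname{lc}z$ for the exponent and the coefficient of the first term of $z\neq0$.

Given $Q\in\mathrm{SO}(m)$, an invertible $A\in\mathbb R^{n\times n}$, and an integer $N\geq2$, set $a_i=N^i$ for $i\in[n+1]$ and $D_t=\operatorname{diag}(t^{a_1},\dots,t^{a_n})$. We substitute
$$Y=Q\begin{pmatrix}I-H^\top BH\\ WH\end{pmatrix},\qquad H=D_tA,\qquad\epsilon=t^{2a_{n+1}}.\tag{4}$$
The map $x\mapsto Y$ is an affine bijection over $\mathbb C(t)$. Thus (4) embeds $\mathbb C(Y,\epsilon)$ in $\mathbb K$ and extends to embeddings of $\mathbb F$. Under any of them, the constants become series with complex coefficients.

A computation gives
$$G:=I-Y^\top Y=H^\top(Z-B^\top HH^\top B)H.$$
The middle factor is $Z+\mathcal O(t)$. Write it as $L^\top\operatorname{diag}(d_i+\mathcal O(t))L$, where $L$ is upper unitriangular over $\mathbb R(x)[[t]]$. Since the $a_i$ increase, $D_t^{-1}LD_t=I+\mathcal O(t)$. Hence
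$$G=\tilde A^\top\operatorname{diag}(\delta_1,\dots,\delta_n)\tilde A,\qquad\tilde A=A+\mathcal O(t),\qquad\delta_i=t^{2a_i}(d_i+\mathcal O(t)).\tag{5}$$

We order $\mathbb Q^{n+1}$ lexicographically, comparing the last coordinates first.

**Lemma A.1.** *Let $\mathcal S\subset\mathbb F\setminus\{0\}$ be finite and closed under conjugation over $\mathbb C(Y,\epsilon)$. There exist $Q,A,N$ with the following property. Under every embedding extending (4), each $z\in\mathcal S$ has an exponent $\mu=\mu(z)\in\mathbb Q^{n+1}$ such that*
$$\operatorname{val}z=2\langle a,\mu\rangle,\qquad(\operatorname{lc}z)^q=c\prod_{i=1}^nd_i^{q\mu_i}\tag{6}$$
*for some $c\in\mathbb C^\times$ and some integer $q\geq1$ with $q\mu\in\mathbb Z^{n+1}$. Moreover, $\mu_n\neq0$ if $\operatorname{val}z=2a_n$. The same holds if $\operatorname{val}z\geq2a_n$ and all elements of $\mathcal S$ are algebraic over $\mathbb C(Y)$.*

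*Proof.* Clearing denominators in $\prod_{z\in\mathcal S}(\zeta-z)$ gives a polynomial $\sum_kf_k\zeta^k$ with $f_k\in\mathbb C[Y,\epsilon]$. Let $\mathcal V$ be the connected analytic manifold formed by the first $n$ columns of the matrices in $\mathrm{SO}(m)$. For each nonzero coefficient $f=f_k$, expand
$$f\Big(U\big(I-A^\top\operatorname{diag}(\delta_1,\dots,\delta_n)A\big)^{1/2},\,\delta_{n+1}\Big)=\sum_{\mu\in\mathbb N^{n+1}}f_\mu(U,A)\,\delta^\mu,\tag{7}$$
where the $f_\mu$ are polynomials.

By the polar decomposition, the arguments of $f$ in (7) cover a real open set as $U$ ranges over $\mathcal V$, $A$ over the orthogonal matrices, and $\delta$ over small vectors. So some $f_\mu$ does not vanish identically on $\mathcal V\times\mathbb R^{n\times n}$. Let $\mu(f)$ be the least such exponent. By analyticity, there are $U_0\in\mathcal V$ and an invertible $A$ with $f_{\mu(f)}(U_0,A)\neq0$ for all nonzero coefficients $f$. Complete $U_0$ to $Q\in\mathrm{SO}(m)$.

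Under (4), the series $U=Y(I-G)^{-1/2}=U_0+\mathcal O(t)$ takes values in $\mathcal V$ for real $x$ and small real $t$. It therefore satisfies every polynomial equation of $\mathcal V$. Substitute $U$, the factorization (5), and $\delta_{n+1}=\epsilon$ in (7). The terms with $\mu<\mu(f)$ vanish. If $N>\sum_i\mu(f)_i$, then every $\mu>\mu(f)$ satisfies $\langle a,\mu\rangle>\langle a,\mu(f)\rangle$. Thus $f$ satisfies (6) with exponent $\mu(f)$ and $q=1$.

Let $\mathcal M$ consist of $e_n$ and the vectors $(\mu(f_l)-\mu(f_k))/(k-l)$, for $k\neq l$. This finite set does not depend on $N$. Increase $N$ so that $\mu\mapsto\langle a,\mu\rangle$ is strictly increasing on $\mathcal M$.

Let $z\in\mathcal S$, and let $K$ be the set of indices $k$ minimizing $\operatorname{val}(f_kz^k)$. Then $|K|\geq2$, and for distinct $k,l\in K$,
$$\operatorname{val}z=2\Big\langle a,\frac{\mu(f_l)-\mu(f_k)}{k-l}\Big\rangle.$$
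All these vectors therefore equal a single $\mu\in\mathcal M$, and $\mu(f_k)+k\mu$ is constant on $K$. The equation $\sum_{k\in K}\operatorname{lc}(f_k)(\operatorname{lc}z)^k=0$ now says that $\operatorname{lc}z/\prod_id_i^{\mu_i}$ is a root of a nonzero complex polynomial. This proves (6).

If $\operatorname{val}z=2a_n$, then $\mu=e_n$. If $\operatorname{val}z\geq2a_n$, then $\mu\geq e_n$. When $\mathcal S$ is algebraic over $\mathbb C(Y)$, we can take $f_k\in\mathbb C[Y]$, so $\mu_{n+1}=0$ and $\mu_n\geq1$. ∎

### A.2 No pivot can be skipped

The *support* of a program consists of its nonzero elements and of all nonzero differences $z-z'$, where $z$ is a root in the program and $z'\in\mathbb F$ is another root of the same polynomial. In the next two lemmas, the support is contained in a set $\mathcal S$ as in Lemma A.1, and we identify $\mathbb F$ with its image under one embedding.

**Lemma A.2.** *Suppose that some element $w$ of the program has $\mu_n(w)\neq0$. Then, for every $j\in[n]$, some element $z$ of the support has $\mu_j(z)\neq0$.*

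*Proof.* Suppose that $\mu_j=0$ on the whole support. Consider the point where $W=0$ and $2B=\operatorname{diag}(I_{j-1},0)$. Let $\mathcal A$ be the ring of complex formal power series in $x$ centered at this point. It is a complete local ring and is integrally closed. We embed the algebraic closure of $\mathbb C(x)$ in an algebraic closure of the fraction field of $\mathcal A$.

For $i<j$, the minor $\Delta_i$ is a unit of $\mathcal A$. For $i\geq j$, its lowest homogeneous part is the principal minor of $B+B^\top$ on the indices $j,\dots,i$. These lowest parts are irreducible polynomials of distinct degrees.

*Claim. If $z$ is in the support and $\operatorname{lc}z$ is integral over $\mathcal A$, then $\operatorname{lc}z$ is a unit of $\mathcal A$ and $\mu_n(z)=0$.*

By (6), $(\operatorname{lc}z)^q=c\prod_i\Delta_i^{b_i}$, where the $b_i$ are integers, $\sum_{i\geq j}b_i=q\mu_j=0$, and $b_n=q\mu_n$. This element lies in the fraction field of $\mathcal A$ and is integral, so it lies in $\mathcal A$. Its lowest homogeneous part is thus a polynomial, which forces $b_i\geq0$ for all $i\geq j$. Hence $b_i=0$ for all $i\geq j$, and $(\operatorname{lc}z)^q$ is a unit. All $q$-th roots of a unit of $\mathcal A$ belong to $\mathcal A$, and the claim follows.

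Let $\mathcal R$ be the ring of Puiseux series with coefficients in $\mathcal A$. We show by induction that every element of the program lies in $\mathcal R$. By the claim, this gives $\mu_n(w)=0$, a contradiction.

Inputs, constants, sums, differences, and products are immediate. Let $z$ be a root of $P$. By the claim, every earlier nonzero element has a unit as leading coefficient and is therefore invertible in $\mathcal R$. So we may assume that $P\in\mathcal R[\zeta]$ is monic. Among the monic factors of $P$ in $\mathcal R[\zeta]$ that vanish at $z$, choose $P_1$ of least degree. The mean $\bar z$ of its roots belongs to $\mathcal R$. If all its roots are equal, then $z=\bar z\in\mathcal R$.

Otherwise, let $v$ be the least valuation of $z'-\bar z$ over the roots $z'$ of $P_1$. Let $\tilde P$ be the monic polynomial with roots $t^{-v}(z'-\bar z)$. Its coefficients lie in $\mathcal A[[t^{1/q}]]$ for some $q$. The constant terms $\rho'$ of its roots are the roots of a monic polynomial over $\mathcal A$. They sum to zero and are not all zero.

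Let $\rho$ be the constant term corresponding to $z$. Each nonzero difference $\rho-\rho'$ equals $\operatorname{lc}(z-z')$ and is integral over $\mathcal A$. By the claim, it is a unit of $\mathcal A$. Since $\rho$ is the mean of the differences $\rho-\rho'$, all the $\rho'$ lie in $\mathcal A$. At least one difference is nonzero, so two of the $\rho'$ have distinct residues in $\mathbb C$.

Hensel's lemma in the complete local ring $\mathcal A[[t^{1/q}]]$ then splits $\tilde P$ into two monic factors of positive degree. This splits $P_1$ over $\mathcal R$ and contradicts its minimality. ∎

### A.3 Recovering a matrix product

**Lemma A.3.** *If the program has length at most $T$ and contains an element $w$ with $\mu_n(w)\neq0$, then (2) holds.*

*Proof.* By Lemma A.2, there are $z_1,\dots,z_n$ in the support with $\mu_j(z_j)\neq0$. Choose integers $\lambda_j$ such that $\mu=\sum_j\lambda_j\mu(z_j)$ satisfies $\mu_i\neq0$ for all $i\in[n]$.

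Each $z_j$ can be added to the program using at most one more root. Apply Lemma 2.1 and add the generators $(z_j^{(1)})^2$. The resulting ideal has at most $r=2T+3n$ generators, and modulo this ideal each $\log(\tau(z_j)/z_j)$ is linear. Hence the cubic part of
$$\sum_j\lambda_j\log\big(\tau(z_j)/z_j\big)\tag{8}$$
is a sum of $r$ products of three linear forms. Each such product is a sum of four cubes, so this cubic form is a sum of $4r$ cubes.

Because (4) is affine in $x$, the same is true over $\mathbb K$ for the Taylor expansion with respect to $x$. By uniqueness, that expansion acts on Puiseux series coefficient by coefficient. The coefficients of (8) then have nonnegative valuation. By (6), their values at $t=0$ are the Taylor coefficients of
$$\psi=\sum_{i=1}^n\mu_i\log d_i.$$

Now select three disjoint groups of variables. The part of a cube that is linear in each group has tensor rank at most one. So the corresponding trilinear part of (8) satisfies all polynomial equations of the tensors of rank at most $4r$. These equations survive setting $t=0$ and then evaluating at $B=I/2$, $W=0$, where the Taylor coefficients of $\psi$ are regular. The trilinear part of $\psi$ at this point thus has border rank at most $4r$.

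It remains to choose the groups. Split $[n]$ into consecutive blocks $J_1,J_2,J_3$ of sizes $n-2s,s,s$, and take
$$\alpha=B_{J_2,J_3},\qquad\beta=\begin{pmatrix}B_{J_1,J_2}\\ W_{\cdot,J_2}\end{pmatrix},\qquad\theta=\begin{pmatrix}B_{J_1,J_3}\\ W_{\cdot,J_3}\end{pmatrix}.$$
The matrices $\beta$ and $\theta$ have size $(m-2s)\times s$. All other variables keep their values at $B=I/2$, $W=0$. The first diagonal block of $Z$ is then the identity, and its Schur complement is
$$\begin{pmatrix}I-\beta^\top\beta&E\\ E^\top&I-\theta^\top\theta\end{pmatrix},\qquad E=\alpha-\beta^\top\theta.$$

The pivots indexed by $J_1\cup J_2$ depend only on $\beta$. Those indexed by $J_3$ are the pivots of
$$I-\theta^\top\theta-E^\top(I-\beta^\top\beta)^{-1}E,$$
which differs from $I$ by terms of order at least two. Denoting columns by subscripts, we obtain, up to terms of order at least four,
$$\log d_i=-\theta_i^\top\theta_i-E_i^\top E_i\qquad(i\in J_3).$$
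The trilinear part of $\psi$ is therefore
$$2\sum_{i\in J_3}\mu_i\,\alpha_i^\top\beta^\top\theta_i.$$
As no $\mu_i$ vanishes, rescaling the columns of $\alpha$ gives $\langle s,m-2s,s\rangle$. Its border rank is at most $4r=8T+12n$. ∎

### A.4 Conclusion

Order $\mathbb R(x)$ by placing $x$ infinitesimally close to a real point where $d_1,\dots,d_{n-1}>0>d_n$. The Puiseux series over a real closure of this ordered field form a real closed subfield $\mathbb K_{\mathbb R}\subset\mathbb K$, in which $t$ is a positive infinitesimal.

For any choice of $Q,A,N$, the factorization (5) gives, over $\mathbb K_{\mathbb R}$,
$$\delta_n\|\tilde A\|_{\mathrm F}^2\leq\lambda_{\min}(G)\leq\delta_n/\|\tilde A^{-1}e_n\|_2^2<0.$$
Both norms have valuation zero. Since $\sigma_1(Y)^2=1-\lambda_{\min}(G)$, the matrix (4) satisfies
$$1<\sigma_1(Y)<2,\qquad\operatorname{val}(\sigma_1(Y)-1)=\operatorname{val}(\sigma_1(Y)^2-1)=2a_n.\tag{9}$$

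*Case (a).* On a small ball, the algorithm defines a program of length at most $T$ that contains a root $z$ of $\chi=\det(\zeta I-Y^\top Y)$. Append $w=z-1$.

The polynomial $\chi$ is irreducible over $\mathbb C(Y,\epsilon)$. Indeed, its monic factors have polynomial coefficients. The connected group $\mathrm{SO}(m)\times\mathrm{SO}(n)$ fixes $\chi$, so it fixes each factor. On diagonal matrices $Y$, a factor is a product of some of the terms $\zeta-Y_{ii}^2$, and the group permutes these terms transitively.

Apply Lemma A.1 to the conjugates of the support. By irreducibility, we can choose the embedding that sends $z$ to the element $\sigma_1(Y)^2$ in (9). Then $\mu_n(w)\neq0$, and Lemma A.3 applies.

*Case (b).* Follow every path of the tree with every possible choice of roots in $\mathbb F$, including the default value $0$. This produces finitely many programs. Let $\mathcal S$ be the set of conjugates of the elements of their supports. All of them are algebraic over $\mathbb C(Y)$. Choose $Q,A,N$ by Lemma A.1, and fix any embedding.

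Correctness of the algorithm is a first-order statement. By the Tarski–Seidenberg transfer principle [6], it holds over $\mathbb K_{\mathbb R}$. The run on the input (4) is the image of one of our programs, and its output satisfies $0<w\leq\sigma_1(Y)-1$. By (9), $\operatorname{val}w\geq2a_n$. Hence $\mu_n(w)\neq0$, and Lemma A.3 applies.

*Case (c).* Up to the values of their constants, there are finitely many trees of depth at most $T$. So one tree admits suitable constants for every $\epsilon>0$. By transfer, it admits suitable constants in the real closure of $\mathbb R(\epsilon)$, where $\epsilon$ is a positive infinitesimal. These are constants in the sense of Section 2.3.

Append $w-1$ to the outputs, define $\mathcal S$ as in case (b), allowing all conjugates of the constants, and apply Lemma A.1. Embed the real closure of $\mathbb R(\epsilon)$ in $\mathbb K_{\mathbb R}$ by $\epsilon\mapsto t^{2a_{n+1}}$. By transfer again, the run on the input (4) returns $w$ with
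$$|w-\sigma_1(Y)|\leq t^{2a_{n+1}}.$$
Since $a_{n+1}>a_n$, (9) gives $\operatorname{val}(w-1)=2a_n$. Hence $\mu_n(w-1)\neq0$, and Lemma A.3 applies. ∎
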